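\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hh}{\widehat H}
\newcommand{\cC}{\mathcal C}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1.}}

\title{Recovery Thresholds for Efficient Reconstruction of Small-World Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study reconstruction of the ring lattice hidden in a Watts--Strogatz network on $n$ vertices. Each vertex has $2k$ lattice neighbors, with $k\to\infty$, and is observed to be adjacent to $d$ of them on average, alongside up to $2k$ random shortcuts on average. Common-neighbor methods need $d\gtrsim\sqrt k$. We show that efficient reconstruction is governed by $\Lambda=(\log k)^2/\log n$. When $\Lambda\to0$, an $n^{1+o(1)}$-time algorithm achieves weak recovery for every fixed $d>1$ and almost-exact recovery whenever $d\to\infty$. Both conditions are information-theoretically necessary. For $k\le n^{1/2-\delta}$, almost-exact recovery takes polynomial time if $\log d\ge(1+\delta)\Lambda$ and $d$ exceeds a power of $\log n$. Conversely, if $\Lambda\to\infty$ and $\log d\le(1-\delta)\Lambda$, no polynomial of degree at most $e^{\delta\Lambda/32}$ asymptotically improves on the trivial estimator.
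\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ individuals occupy unknown positions on a ring, and that each is linked to the $2k$ nearest ones. Most of these links are then replaced by links between random pairs. The result is the small-world network of Watts and Strogatz~\cite{WS}. The reconstruction problem asks which pairs were originally linked. It is a basic model for learning latent geometry from a corrupted neighborhood graph, and for separating strong from weak ties in a social network~\cite{CLR,DWXY}.

We consider the heavily corrupted regime. A vertex retains $d$ of its original links on average, where $d$ may be a constant, while its number of random links grows like $2k$. Almost every observed edge is then noise, and almost every pair to be recovered is unobserved.

\head{Previous works}
Cai, Liang, and Rakhlin~\cite{CLR} formulate the reconstruction problem and analyze common-neighbor thresholding and spectral ordering. Their guarantees leave a gap to their information-theoretic lower bound. Ding, Wu, Xu, and Yang~\cite{DWXY} study maximum likelihood for hidden nearest neighbor graphs with general edge weights. Their almost-exact recovery criterion, proved for $k=o(\log n/\log\log n)$, points to the scale $d\asymp1$ in the small-world model. They leave open whether the statistical limits are attainable efficiently. For the hidden Hamiltonian cycle, $k=1$, linear programming attains the exact-recovery threshold~\cite{BDTWX}. Thresholds for other hidden sparse graphs are studied in~\cite{HL}.

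Two lattice neighbors are joined by at most $d^2/(2k)$ paths of two surviving links on average, so common-neighbor methods need $d\gtrsim\sqrt k$. The same scale appears in spectral methods, because the signal has norm $d$ and the noise has norm at least of order $\sqrt k$. We know of no earlier polynomial-time guarantee for this model when $d=o(\sqrt k)$.

Mao, Wein, and Zhang~\cite{MWZ} determine low-degree thresholds for a planted dense cycle with independent positions and with signal and noise densities of the same order. Here the two densities have different orders. The closest results in that regime concern block models with many communities. Chin, Mossel, Sohn, and Wein~\cite{CMSW} recover communities below the Kesten--Stigum bound, and Carpentier, Giraud, and Verzelen~\cite{CGV} prove a corresponding low-degree barrier. Our threshold is the analogue of theirs, and of the log-density threshold for densest subgraphs~\cite{BCCFV}. The ring adds two difficulties. Proximity is not transitive, so distances must be estimated to accuracy $o(k)$. Also, the hidden positions form a permutation and are therefore dependent.

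\head{Main results}
Write $\Lambda:=(\log k)^2/\log n$. Weak recovery means finding a constant fraction of the lattice pairs within a list of $O(nk)$ pairs. Almost-exact recovery means misclassifying $o(nk)$ pairs.

When $\Lambda\to0$, there is no computational gap. Theorem~\ref{th:sharp} achieves weak recovery if $\liminf d>1$, and almost-exact recovery if $d\to\infty$, in time $n^{1+o(1)}$. Theorem~\ref{th:converse} shows that no estimator improves either threshold, even without shortcuts. This settles the efficient attainability question for small-world networks with growing $k\le\exp(o(\sqrt{\log n}))$, a range that contains all polylogarithmic $k$. For every $k=n^{o(1)}$, the same theorem lowers the required degree from order $\sqrt k$ to $k^{o(1)}$.

For larger $k$, the boundary is
\[
\log d=\Lambda,
\qquad\text{that is,}\qquad
\frac{\log d}{\log k}=\frac{\log k}{\log n}.
\]
Theorem~\ref{th:poly} gives a polynomial-time algorithm above it, and Theorem~\ref{th:lowdeg} gives a low-degree lower bound below it. For $k=n^x$ with $0<x<1/2$, the critical degree is $d=k^{x+o(1)}$.

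\head{Signal scales and scope}
Surviving links close cycles of length about $\log k/\log d$, whereas shortcuts close cycles of length about $\log n/\log k$. The boundary is where these lengths agree.

The lower bound at this boundary concerns polynomial estimators. It is evidence of hardness and not an unconditional complexity result. The obstruction is not statistical when $d\gg\log n$: a Chernoff bound and a union bound over the $n!$ orderings show that exhaustive search then achieves almost-exact recovery. We do not treat $k>\sqrt n$. We also do not determine the constant in the threshold when $d$ is at most polylogarithmic in $n$ and $\log d\asymp\Lambda$.

\head{Structure of this paper}
Section~\ref{sec:setting} defines the model and Section~\ref{sec:algorithms} describes the two algorithms. Section~\ref{sec:theory} proves the recovery guarantees and the two lower bounds.

\section{Mathematical Setting for Small-World Reconstruction}
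\label{sec:setting}

Let $\sigma:[n]\to\mathbb Z_n$ be an unknown bijection, and let $\rho(u,v)$ be the cyclic distance between $\sigma(u)$ and $\sigma(v)$. The hidden lattice is the set of ordered pairs
\[
H:=\{(u,v):1\le\rho(u,v)\le k\}.
\]
It is regular of degree $\Delta:=2k$, and $|H|=n\Delta$. We identify graphs with their adjacency matrices.

The observed undirected graph $A$ contains each edge of $H$ with probability $p$ and each other edge with probability $q$, independently. Edges of $B:=A\cap H$ are \emph{local}, and the remaining edges of $A$ are \emph{shortcuts}. Set $d:=\Delta p$. The parameters $k$ and $p$ are known.

In the independent-edge form of the Watts--Strogatz model~\cite{CLR,DWXY}, a rewiring probability $\beta$ gives
\[
q=\frac{\beta\Delta}{n-1},\qquad p=1-\beta+q.
\]
Thus $d=2k(1-\beta)+o(1)$ when $k=o(\sqrt n)$. Our algorithmic guarantees hold for every $\sigma$. The lower bounds take $\sigma$ uniformly random.

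\section{Reconstruction Algorithms}
\label{sec:algorithms}

The first algorithm counts simple paths, as in community detection~\cite{Massoulie,HS}. Paths of a single length $\ell$ spread over distance about $k\sqrt\ell$, which is too coarse. We therefore combine lengths with signed coefficients; polynomial combinations of this kind are used for graphons in~\cite{ALS}. For integers $1\le a\le M$, put $L:=2M+1$ and define $\Psi$ and $c_\ell$ by
\[
\Psi(y):=\sum_{i=a}^M\binom Mi y^i(1-y)^{M-i},
\qquad
\lambda\Psi(\lambda^2)=\sum_{\ell=2a+1}^{L}c_\ell\lambda^\ell .
\]
Let $N_\ell(G)_{uv}$ be the number of simple paths with $\ell$ edges from $u$ to $v$ in $G$. For a parameter $d_1>1$, set
\[
F(G):=\sum_\ell c_\ell\,d_1^{-\ell}N_\ell(G).
\]
Shortcuts contribute heavily to this matrix. Algorithm~\ref{alg:paths} therefore uses an entry only if its endpoints are joined by edges that lie on short cycles.

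\begin{algorithm}[h]
\caption{Certified Path Counting}
\label{alg:paths}
\begin{algorithmic}
\State \textbf{Input}: $A$, integers $a\le M$, a threshold $\tau>0$, and $d_1,d_2>0$ with $d_1+d_2\le d$.
\State \textbf{Stop} and output $\varnothing$ if some degree exceeds $D_0:=24k+10\log n$.
\State \textbf{Split}: Independently place each edge in $A_1$ with probability $d_1/d$, in $A_2$ with probability $d_2/d$, and otherwise discard it. The two graphs are edge-disjoint.
\State \textbf{Find} the graph $A_{\rm cyc}$ of edges on cycles of length at most $2L+2$ in $A_1\cup A_2$.
\State \textbf{Set}: $\cC:=\{(u,v):u\ne v\text{ have distance at most }2L+2\text{ in }A_{\rm cyc}\}$.
\State \textbf{Output}: $\Hh:=\{(u,v)\in\cC:\Delta F(A_1)_{uv}\ge\tau\}$.
\end{algorithmic}
\end{algorithm}

The second algorithm screens pairs with a version of the caterpillar procedure of~\cite{BCCFV}. Given disjoint vertex classes $V_1,\dots,V_t$, a \emph{probe} of $(u,v)$ starts from $S_0:=\{u\}$. According to a fixed schedule, step $i$ is one of the following:
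\begin{align*}
\text{expansion:}\quad&S_i:=\{w\in V_i\setminus\{u,v\}:w\text{ has a neighbor in }S_{i-1}\},\\
\text{intersection:}\quad&S_i:=\{w\in S_{i-1}:w\text{ is adjacent to }u\}.
\end{align*}
The probe accepts if $v$ has a neighbor in $S_t$. Algorithm~\ref{alg:screen} applies eigenvalue thresholding~\cite{Chatterjee} to the edges that survive.

\begin{algorithm}[h]
\caption{Screening and Spectral Rounding}
\label{alg:screen}
\begin{algorithmic}
\State \textbf{Input}: $A$, a schedule of length $t$, and a number $r$ of repetitions.
\State \textbf{Assign} the vertices independently and uniformly to $rt$ classes.
\State \textbf{Probe} each ordered pair $r$ times, using disjoint groups of $t$ classes.
\State \textbf{Set}: $\widetilde A$ to be the graph of edges of $A$ accepted by all probes in both orientations.
\State \textbf{Set}: $Y$ to be $\widetilde A$ with eigenvalues of modulus at most $2\sqrt d\log n$ replaced by zero.
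\State \textbf{Output}: $\Hh:=\{(u,v):u\ne v,\ Y_{uv}\ge p/2\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

After the supporting lemmas, we treat the statistical threshold in Section~\ref{sec:sharp}. Sections~\ref{sec:poly} and~\ref{sec:lowdeg} treat the two sides of the computational threshold.

\subsection{Definitions and Assumptions}

\begin{assumption}[Standing scaling]
As $n\to\infty$, we have $k\to\infty$, $k\le\sqrt n$, and $q\le\min\{p,\Delta/(n-1)\}$. In particular, every expected degree in $A$ is at most $4k$, and $nq\le4k$.
\end{assumption}

\begin{definition}[Recovery]
An estimator $\Hh$ achieves \emph{weak recovery} if $\EE|\Hh\cap H|=\Omega(|H|)$ and $\EE|\Hh|=O(|H|)$. It achieves \emph{almost-exact recovery} if $\EE|\Hh\triangle H|=o(|H|)$.
\end{definition}

\begin{definition}[Spectral measure]
Let $T:=H/\Delta$, with eigenvalues $\lambda_j\in[-1,1]$. Set
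\[
\langle X,X'\rangle:=\frac\Delta n\tr(X^\top X'),
\qquad
\nu:=\frac\Delta n\sum_j\lambda_j^2\,\delta_{\lambda_j}.
\]
Since $\langle T,T\rangle=1$, the measure $\nu$ is a probability measure.
\end{definition}

For Algorithm~\ref{alg:paths}, we write
\[
B_i:=A_i\cap H,\qquad F:=F(B_1),\qquad R:=\{(u,v):\Delta F_{uv}\ge\tau\}.
\]
Thus $R$ is obtained by thresholding the path counts of local edges alone.

\subsection{Supporting Lemmas}

Lemmas~\ref{lem:spectrum} and~\ref{lem:paths} compare $F$ with $T$. Lemma~\ref{lem:shortcuts} shows that shortcuts rarely affect a certified pair, and Lemma~\ref{lem:certify} shows that enough pairs are certified.

\begin{lemma}[Spectrum of the ring]
\label{lem:spectrum}
For $0<\eta\le1/2$,
\[
\frac\Delta n\sum_j\min\{\lambda_j^2,\eta^2\}\le5\eta,
\qquad
\nu\{\lambda^2\ge1-\eta\}\ge\frac{\sqrt\eta}{2\pi}.
\]
\end{lemma}

\begin{proof}
The eigenvalues are $\lambda_j=k^{-1}\sum_{t=1}^k\cos(2\pi jt/n)$ for $-n/2<j\le n/2$. Summing the geometric series gives $|\lambda_j|\le n/(\Delta|j|)$ for $j\ne0$. Hence
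\[
\sum_j\min\{\lambda_j^2,\eta^2\}
\le\eta^2+2\int_0^\infty\min\Bigl\{\eta^2,\frac{n^2}{\Delta^2t^2}\Bigr\}\,dt
=\eta^2+\frac{4\eta n}{\Delta}.
\]
Also, $\lambda_j\ge1-(\pi j\Delta/n)^2/2$. Thus $\lambda_j^2\ge1-\eta$ whenever $|j|\le\sqrt\eta\,n/(\pi\Delta)$, and there are at least $\sqrt\eta\,n/(\pi\Delta)$ such integers.
\end{proof}

\begin{lemma}[Moments of the path counts]
\label{lem:paths}
Set $\Gamma:=\sum_\ell|c_\ell|$ and $\chi:=\binom Ma^{1/a}/d_1$. Suppose that $\chi<1$, $d_1^a\ge\Delta$, and $8L^3\le\Delta$. Then
\[
\EE\langle F,T\rangle=\int\Psi(\lambda^2)\,d\nu+O\Bigl(\frac{\Gamma L^2}{\Delta}\Bigr),
\qquad
\EE\langle F,F\rangle\le\frac1{(1-\chi)^2}+O\Bigl(\frac{\Gamma^2L^6}{\Delta}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $U$ be a connected graph with at most $2L$ vertices and with cycle rank $r=|E(U)|-|V(U)|+1$. Define $w(U)$ as $(\Delta/n)\Delta^{-|E(U)|}$ times the number of injective homomorphisms from $U$ to $H$. Embedding a spanning tree gives
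\begin{equation}
\label{eq:rank}
w(U)\le\Delta^{1-r}.
\end{equation}
Suppose that $r=1$ and that the cycle has length $c$. The number of all homomorphisms is then $\Delta^{|E(U)|-c}\tr(H^c)$. At most $(2L)^2n\Delta^{|V(U)|-2}$ of them identify two vertices. Therefore
\begin{equation}
\label{eq:unicyclic}
w(U)=\int\lambda^{c-2}\,d\nu+O(L^2/\Delta).
\end{equation}

Put $Z_\ell:=d_1^{-\ell}N_\ell(B_1)$. The edges of $H$ belong to $B_1$ independently with probability $d_1/\Delta$. Hence $\EE\langle Z_\ell,T\rangle$ is the weight $w$ of the cycle of length $\ell+1$, and~\eqref{eq:unicyclic} gives the first assertion.

For the second, fix $2a<\ell,\ell'\le L$. Group the ordered pairs $(Q,Q')$ of directed simple paths with these lengths and with common endpoints by isomorphism type. A type with union $U$ and $s$ shared edges contributes $d_1^{-s}w(U)$ to $\EE\langle Z_\ell,Z_{\ell'}\rangle$.

The path $Q'$ consists of stretches along $Q$ and of \emph{excursions}. An excursion has both endpoints on $Q$, and has no edge or interior vertex on $Q$. Each excursion raises the cycle rank by one. The ordered list of their endpoints and lengths determines the type, so at most $(4L^3)^r$ types have rank $r$. By~\eqref{eq:rank}, the types with $r\ge2$ contribute $O(L^6/\Delta)$. If $r=0$, then $Q=Q'$, and the contribution is at most $\Delta d_1^{-2a}\le1/\Delta$.

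If $r=1$, the paths share an initial and a final segment of total length $s$, and enclose a cycle of length $\ell+\ell'-2s$. For each $s<2a$ there are exactly $s+1$ such types. Those with $s\ge2a$ contribute at most $L^2d_1^{-2a}$. Thus
\[
\EE\langle Z_\ell,Z_{\ell'}\rangle
=\sum_{s<2a}\frac{s+1}{d_1^{s}}\int\lambda^{\ell+\ell'-2s-2}\,d\nu+O(L^6/\Delta).
\]
Multiplying by $c_\ell c_{\ell'}$ and summing yields
\[
\EE\langle F,F\rangle
=\sum_{s<2a}(s+1)\int\frac{\Psi(\lambda^2)^2}{(d_1\lambda^2)^s}\,d\nu+O(\Gamma^2L^6/\Delta).
\]
For $y\in[0,1]$, the value $\Psi(y)$ is a binomial tail probability. A union bound gives $\Psi(y)\le\min\{1,(\chi d_1y)^a\}$, so $\Psi(y)^2\le(\chi d_1y)^s$ for $0\le s\le2a$. The last sum is therefore at most $\sum_{s\ge0}(s+1)\chi^s=(1-\chi)^{-2}$.
\end{proof}

\begin{lemma}[Removal of shortcuts]
\label{lem:shortcuts}
If $L=O(\log k)$ and $L\log k=o(\log n)$, then Algorithm~\ref{alg:paths} runs in time $n^{1+o(1)}$ and
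\[
\EE\bigl|\Hh\triangle(R\cap\cC)\bigr|\le n^{o(1)}.
\]
\end{lemma}

\begin{proof}
The assumptions give $L=o(\sqrt{\log n})$, and hence $D_0^L=n^{o(1)}$. Every step can be carried out by listing the walks of length at most $2L+2$, which proves the running time. By a Chernoff bound, the algorithm stops early with probability at most $n^{-5}$. That event contributes $o(1)$ to the expectation.

Call a shortcut \emph{exceptional} if it lies on a cycle of $A$ of length at most $3L+2$. The expected number of exceptional shortcuts is at most
\[
\sum_{\ell\le3L+2}nq(4k)^{\ell-1}\le n^{o(1)}.
\]
Call $u$ \emph{exposed} if it has distance at most $2L+2$ in $A$ from an endpoint of one of them. On the event that all degrees are at most $D_0$, each exceptional shortcut accounts for at most $D_0^{O(L)}=n^{o(1)}$ pairs $(u,v)\in\cC$ with $u$ exposed.

Now let $(u,v)\in\cC$ with $u$ not exposed, and take a $u$--$v$ path in $A_{\rm cyc}$ of length at most $2L+2$. Every shortcut in $A_{\rm cyc}$ is exceptional, so this path has only local edges. Suppose that a simple $u$--$v$ path in $A_1$ of length at most $L$ contains a shortcut. The two paths form a closed walk of length at most $3L+2$ that uses this shortcut exactly once. The shortcut is then exceptional, and $u$ is exposed, a contradiction. Hence $F(A_1)_{uv}=F(B_1)_{uv}$.
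\end{proof}

\begin{lemma}[Certification of lattice pairs]
\label{lem:certify}
If $d_1=o(\Delta)$, then, for every fixed $\kappa>0$,
\[
\EE|R\cap\cC\cap H|
\ge(1-e^{-\kappa d_2/8})^4\bigl(\EE|R\cap H|-(2\kappa+o(1))|H|\bigr).
\]
\end{lemma}

\begin{proof}
Condition on $B_1$. The lattice neighbors of $u$ form a left and a right side. Each side, together with $u$, is a clique of $H$. For $(u,v)\in R\cap H$, let $K$ be the set of $w$ on the same side as $v$ with $(u,w)\in R$.

At most $2\kappa|H|$ pairs have $|K|<\kappa\Delta$. By Markov's inequality, the expected number of pairs in $H$ with an endpoint of $B_1$-degree above $\kappa\Delta/16$ is $o(|H|)$. Fix a pair of neither kind.

Since $\tau>0$, every vertex of $K$ has $B_1$-distance at most $L$ from $u$. Take a breadth-first tree of depth at most $L$ containing $K$. It has a vertex $z$ whose removal leaves at most $|K|/2$ vertices of $K$ in each component. Collect these components, in decreasing order of their intersection with $K$, until they contain at least $|K|/4$ vertices of $K$. They then contain at most $|K|/2$. For large $n$, this gives disjoint sets $K',K''\subseteq K$, each of size at least $|K|/4$, such that every tree path between them passes through $z$.

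Let $w\in\{u,v\}$. Each of $K'$ and $K''$ contains at least $\kappa\Delta/8$ vertices that differ from $u,v$ and are not $B_1$-neighbors of $w$. The corresponding pairs belong to $H$. Given $B_1$, they enter $B_2$ independently with probability at least $d_2/\Delta$. Thus, with probability at least $(1-e^{-\kappa d_2/8})^4$, both $u$ and $v$ have $B_2$-edges to both sets.

On this event, the two edges at $w$ and the tree path between their other endpoints form a closed trail through $w$ and $z$ of length at most $2L+2$. A closed trail decomposes into cycles, so all its edges are in $A_{\rm cyc}$. Both $u$ and $v$ are therefore within distance $L+1$ of $z$ in $A_{\rm cyc}$, and $(u,v)\in\cC$.
\end{proof}

\subsection{Recovery at the Statistical Threshold}
\label{sec:sharp}

\begin{theorem}[Recovery in almost-linear time]
\label{th:sharp}
In each case below, there are parameters for which Algorithm~\ref{alg:paths} runs in time $n^{1+o(1)}$ and has the stated guarantee.
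\begin{enumerate}
\item[(a)] If $\liminf d>1$ and $\Lambda\to0$, it achieves weak recovery.
\item[(b)] If $d\to\infty$ and $\Lambda=o(\log d)$, it achieves almost-exact recovery.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the bound $\Gamma\le\sum_{i=0}^{M-a}\binom Mi2^i$, which follows by expanding $\Psi$.

\head{Step 1: Parameters for weak recovery}
Fix $d_1>1$ and $d_2>0$ with $d_1+d_2<\liminf d$. The quantity $K_\epsilon:=(2e(1+\epsilon)/\epsilon)^\epsilon$ tends to one as $\epsilon\downarrow0$. Fix $\epsilon\in(0,1)$ with $K_\epsilon\le d_1^{1/4}$, and set
\[
a:=\lceil\log\Delta/\log d_1\rceil,\qquad M:=a+\lfloor\epsilon a\rfloor.
\]
The inequality $\sum_{i\le j}\binom Mi\le(eM/j)^j$ shows that $\Gamma$ and $\binom Ma$ are at most $K_\epsilon^a$. Thus $\Gamma=O(\Delta^{1/4})$, $\chi\le d_1^{-3/4}$, and $L=O(\log k)$. Since $\Lambda\to0$, we also have $L\log k=o(\log n)$. All the supporting lemmas apply, and the error terms in Lemma~\ref{lem:paths} vanish.

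We have $M\to\infty$ and $a/M\to1/(1+\epsilon)$. Hence $\Psi\to1$ uniformly on $[1/(1+\epsilon/2),1]$. By Lemmas~\ref{lem:spectrum} and~\ref{lem:paths}, there are constants $\tau,V>0$ such that, for large $n$,
\[
\EE\langle F,T\rangle\ge2\tau,\qquad\EE\langle F,F\rangle\le V.
\]
We use this $\tau$ in the algorithm.

\head{Step 2: Thresholding}
By definition,
\[
\langle F,T\rangle=\frac1{|H|}\sum_{(u,v)\in H}\Delta F_{uv},
\qquad
\langle F,F\rangle=\frac1{|H|}\sum_{u,v}(\Delta F_{uv})^2.
\]
Markov's inequality gives $\EE|R|\le V|H|/\tau^2$. The Cauchy--Schwarz inequality gives $2\tau\le\tau+(V\,\EE|R\cap H|/|H|)^{1/2}$, so $\EE|R\cap H|\ge\tau^2|H|/V$. Lemma~\ref{lem:certify} with $\kappa=\tau^2/(4V)$, followed by Lemma~\ref{lem:shortcuts}, proves~(a).

\head{Step 3: Almost-exact recovery}
Let $\omega:=\min\{\log d,(\log d)/\Lambda\}$, which tends to infinity. Set
\[
J:=\lceil\omega^{1/4}\rceil,\quad
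d_1=d_2:=\sqrt d,\quad
a:=J\Bigl\lceil\frac{\log\Delta}{\log d_1}\Bigr\rceil,\quad
M:=Ja,\quad
\tau:=\frac12.
\]
Since $d\le\Delta$, we have $L=O(\sqrt\omega\log k/\log d)$. This gives $L=o(\log k)$ and $L\log k=o(\log n)$. Moreover, $\Gamma\le3^M=\Delta^{o(1)}$ and $\chi\le eJ/d_1\to0$. Lemma~\ref{lem:paths} yields $\EE\langle F,F\rangle\le1+o(1)$.

A Chernoff bound gives $\Psi(y)\ge1-e^{-a/4}$ for $y\ge2/J$. By Lemma~\ref{lem:spectrum}, $\nu\{\lambda^2<2/J\}\le5\sqrt{2/J}$. Hence $\EE\langle F,T\rangle\to1$, and
\[
\EE|R\triangle H|\le4|H|\,\EE\langle F-T,F-T\rangle=o(|H|).
\]
Since $d_2\to\infty$ and $\kappa$ is arbitrary, Lemma~\ref{lem:certify} gives $\EE|R\cap\cC\cap H|=(1-o(1))|H|$. Lemma~\ref{lem:shortcuts} now proves~(b).
\end{proof}

Let $\vartheta(d_0)$ be the survival probability of a branching process with $\operatorname{Poisson}(d_0)$ offspring. It is zero for $d_0\le1$ and is less than one for every finite $d_0$.

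\begin{theorem}[Statistical converse]
\label{th:converse}
If $\limsup d\le d_0<\infty$, then every estimator satisfies
\[
\EE|\Hh\cap H|\le(\vartheta(d_0)+o(1))|H|+o(1)\,\EE|\Hh|.
\]
Thus weak recovery is impossible if $\limsup d\le1$, and almost-exact recovery requires $d\to\infty$.
\end{theorem}

\begin{proof}
Generate $A$ as $B'\cup G$. Here $B'$ keeps each edge of $H$ with probability $(p-q)/(1-q)\le p$, and $G\sim G(n,q)$ is independent of $(H,B')$. Given $B'$, the estimator is independent of $H$. The conditional law of $H$ is invariant under the automorphisms of $B'$.

Fix $s$. Call $u$ \emph{common} if its component in $B'$ has at most $s$ vertices and at least $\sqrt{n\Delta}$ components are isomorphic to it. Let $u$ be common and let $v$ lie in another component. Exchanging the component of $u$ with a copy that avoids $v$ is an automorphism fixing $v$. Since $v$ has $\Delta$ lattice neighbors,
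\[
\PP\bigl((u,v)\in H\mid B'\bigr)\le\frac{\Delta}{\sqrt{n\Delta}-1}=o(1).
\]
These pairs contribute $o(1)\EE|\Hh|$. There are at most $ns=o(|H|)$ pairs inside components of size at most $s$.

Only $O_s(\sqrt{n\Delta})=o(n)$ vertices of such components are not common. Finally, the component of a vertex is dominated in size by a branching process with $\operatorname{Binomial}(\Delta,p)$ offspring. The limiting upper probability that it exceeds $s$ is therefore at most a number that tends to $\vartheta(d_0)$ as $s\to\infty$. Each vertex that is not common is the first entry of $\Delta$ pairs of $H$. Letting $s\to\infty$ slowly proves the bound. The claim on almost-exact recovery follows by passing to a subsequence on which $d$ is bounded.
\end{proof}

\subsection{Recovery above the Computational Threshold}
\label{sec:poly}

\begin{theorem}[Polynomial-time recovery]
\label{th:poly}
For every $\delta\in(0,1/2)$ there is $C_0$ such that the following holds. If
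\[
k\le n^{1/2-\delta},\qquad\log d\ge(1+\delta)\Lambda,\qquad d\ge(\log n)^{C_0},
\]
then almost-exact recovery is achievable in polynomial time.
\end{theorem}

\begin{proof}
We use Algorithm~\ref{alg:screen}, possibly after deleting edges at random to lower $p$. In that case $A,B,p,q,d$ refer to the thinned graph. Constants depend only on $\delta$, and we take $C_0\ge4$.

We will have $t\le\log n$ and $r=O(1)$. Put $m:=rt$. With probability at least $1-1/n$, every class contains at least $k/(2m)+2$ vertices of every arc of $k+1$ consecutive vertices. Condition on such a partition. We construct a schedule and a constant $c>0$, independent of $r$, for which each probe satisfies
\begin{equation}
\label{eq:probe}
\PP(\text{reject})\le n^{-4}\ \text{ if }(u,v)\in H,
\qquad
\PP(\text{accept})\le n^{-c}\ \text{ if }\rho(u,v)>(t+1)k.
\end{equation}
For $(u,v)\in H$, let $W$ be an arc of $k+1$ vertices containing both. It is a clique of $H$. Write $x:=\log k/\log n$.

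\head{Step 1: The case $x\le\delta/16$}
Use $t:=\lceil(1+\delta/2)\log k/\log d\rceil$ expansions and no intersections. If $\rho(u,v)>(t+1)k$, acceptance requires a path with $t+1$ edges that contains a shortcut. The expected number of such paths is at most
\[
(t+1)(4k)^tq\le\frac{(t+1)(4k)^{t+1}}n\le n^{-\delta/4+2x+o(1)}\le n^{-\delta/9}.
\]
Here we used $(1+\delta/2)/(1+\delta)\le1-\delta/4$.

Let $(u,v)\in H$. Given $S_{i-1}$, the vertices of $(V_i\cap W)\setminus\{u,v\}$ enter $S_i$ independently, each with probability at least $\frac12\min\{1,p|S_{i-1}\cap W|\}$. By a Chernoff bound,
\[
|S_i\cap W|\ge\min\Bigl\{\frac k{8m},\ \frac d{16m}|S_{i-1}\cap W|\Bigr\}
\]
except with probability $e^{-\Omega(d/m)}$. For large $C_0$, we have $(d/(16m))^t\ge d^{t/(1+\delta/2)}\ge k$. Thus $|S_t\cap W|\ge k/(8m)$, and $v$ misses this set with probability at most $e^{-d/(16m)}$. This proves~\eqref{eq:probe}.

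\head{Step 2: The case $x>\delta/16$}
Fix a prime $j>96/\delta^2$, and let $y$ be the multiple of $1/j$ in $(x+2/j,x+3/j]$. Then $y<1/2$ and $y\le(1+\delta/2)x$. We may therefore thin the graph so that $p=k^{y-1}$.

Let $s_i$ be the fractional part of $iy$. Since $j$ is prime, $s_1,\dots,s_{j-1}$ run through all multiples of $1/j$ in $(0,1)$. Choose $t<j$ with $s_t=1-y+1/j$. Step $i$ is an expansion if $s_i=s_{i-1}+y$, and an intersection if $s_i=s_{i-1}+y-1$. Since $y<1/2$, an intersection never directly follows the first step or another intersection. Every step thus examines new pairs of vertices, whose edges are independent of the current set.

Let $(u,v)\in H$. Induction and Chernoff bounds give $|S_i\cap W|=\Omega(k^{s_i})$ for all $i\le t$, except with probability $\exp(-\Omega(k^{1/j}))$. Indeed, an expansion reaches each of $\Omega(k)$ vertices of $W$ with probability $\Omega(k^{s_{i-1}+y-1})$, and an intersection keeps each vertex of $S_{i-1}\cap W$ with probability $k^{y-1}$. Since $pk^{s_t}=k^{1/j}$, the first bound in~\eqref{eq:probe} follows.

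For an arbitrary pair $(u,v)$, we claim that, for $1\le i\le t$,
\begin{equation}
\label{eq:membership}
\PP(w\in S_i)=O\bigl(n^{s_i-1}+k^{s_i-1}\one\{\rho(u,w)\le ik\}\bigr).
\end{equation}
An edge $ww'$ has probability at most $4n^{x-1}+k^{y-1}\one\{\rho(w,w')\le k\}$, and $x<y$. This proves the claim for $i=1$. Suppose that it holds at $i-1$, and write $s=s_{i-1}$. Then $\EE|S_{i-1}|=O(n^s)$. For an expansion, a union bound gives
\[
\PP(w\in S_i)=O\bigl(n^{s+x-1}+k^yn^{s-1}+k^{s+y-1}\one\{\rho(u,w)\le ik\}\bigr),
\]
as required. For an intersection, the membership probability is multiplied by the probability of the edge $uw$. The product is $O(n^{s-1}n^{y-1})$ if $\rho(u,w)>ik$, and is $O(k^{s-1}k^{y-1})$ in all cases. This proves~\eqref{eq:membership}.

If $\rho(u,v)>(t+1)k$, the same union bound shows that the probe accepts with probability
\[
O(n^{s_t+x-1}+k^yn^{s_t-1})=O(n^{s_t+x-1})=O(n^{-1/j}).
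\]
Thus~\eqref{eq:probe} holds with $c=1/(2j)$.

\head{Step 3: The screened graph}
Take $r:=\lceil3/c\rceil$. The $r$ probes of an ordered pair use disjoint sets of edges and are independent. With probability $1-O(1/n)$, the graph $\widetilde A$ therefore contains $B$ and has no edge with $\rho>(t+1)k$.

Each vertex has $O(tk^2/n)=o(1)$ shortcuts within this range on average. With probability $1-O(1/n)$, no vertex has more than $10\log n$ of them. On this event every subgraph of these shortcuts has operator norm at most $10\log n$, including the data-dependent subgraph $\widetilde A-B$.

Set $\zeta:=\sqrt d\log n$. The matrix $B-pH$ is a sum of independent centered matrices of norm at most one, with variance statistic at most $d$. The matrix Bernstein inequality~\cite[Theorem~6.1.1]{Tropp} gives
\[
\PP(\|B-pH\|_{\rm op}\ge\zeta/2)\le2n\exp\Bigl(-\frac{\zeta^2/8}{d+\zeta/6}\Bigr)=O(1/n).
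\]
Hence $\|\widetilde A-pH\|_{\rm op}\le\zeta$ with probability $1-O(1/n)$. The complementary event contributes $O(n)=o(|H|)$ to the expected error.

\head{Step 4: Rounding}
Let $X$ be the part of $pH=dT$ with eigenvalues of modulus greater than $\zeta$, and let $h$ be its rank. By Weyl's inequality, $Y$ has rank at most $h$. Also, $\|Y-X\|_{\rm op}\le4\zeta$, so $\|Y-X\|_F^2\le32h\zeta^2$. It follows that
\[
\|Y-pH\|_F^2\le64\sum_j\min\{\zeta^2,d^2\lambda_j^2\}.
\]
Every misclassified pair contributes at least $p^2/4$ to the left side. Lemma~\ref{lem:spectrum} with $\eta=\zeta/d$ gives
\[
|\Hh\triangle H|\le1280\,\frac{\log n}{\sqrt d}\,|H|=o(|H|).\qedhere
\]
\end{proof}

\subsection{Low-Degree Hardness below the Computational Threshold}
\label{sec:lowdeg}

We use the low-degree estimation framework of Schramm and Wein~\cite{SW}. As in~\cite{SohnWein}, we bound the second moment of an estimator through an orthogonal expansion that involves the hidden variables. Cumulant methods for permutation priors are developed in~\cite{EGV}. Here we handle the permutation by directly comparing two placements of a small set of vertices.

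The condition $q\ge k/n$ below holds in the Watts--Strogatz model whenever $\beta\ge1/2$.

\begin{theorem}[Low-degree lower bound]
\label{th:lowdeg}
Fix $\delta\in(0,1)$. Suppose that $q\ge k/n$, $\Lambda\to\infty$, and $\log d\le(1-\delta)\Lambda$. Then, uniformly over polynomials $f$ of degree at most $D:=\lfloor e^{\delta\Lambda/32}\rfloor$,
\[
\EE\bigl[(f(A)-H_{12})^2\bigr]\ge(1-o(1))\,\EE[H_{12}^2].
\]
\end{theorem}

\begin{proof}
We may assume that $f$ is multilinear in the edge variables. Let $\theta(\sigma)$ be their conditional mean vector, with entries $q+(p-q)H_e$. For a set $\alpha$ of at most $D$ edges, let $S_\alpha$ consist of $1$, $2$, and the endpoints of $\alpha$. Put $v(\alpha):=|S_\alpha|-2$. For an injection $z:S_\alpha\to\mathbb Z_n$, define
\[
m_\alpha(z):=\EE\bigl[\partial_\alpha f(\theta(\sigma))\bigm|\sigma|_{S_\alpha}=z\bigr],
\]
where $\partial_\alpha$ is the mixed derivative in the variables of $\alpha$. Let $\overline m_\alpha$ and $\underline m_\alpha$ be the maximum and minimum of $|m_\alpha(z)|$ over $z$. By multilinearity, $\EE[f(A)\mid\sigma]=f(\theta(\sigma))$, and therefore
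\begin{equation}
\label{eq:correlation}
|\EE[f(A)H_{12}]|\le\EE[H_{12}]\,\overline m_\varnothing.
\end{equation}

\head{Step 1: The second moment controls the minima}
The Taylor expansion of $f$ at $\theta(\sigma)$ is an orthogonal expansion given $\sigma$. Hence
\[
\EE[f(A)^2\mid\sigma]=\sum_\alpha(\partial_\alpha f(\theta))^2\prod_{e\in\alpha}\theta_e(1-\theta_e).
\]
The product depends only on $\sigma|_{S_\alpha}$. Conditional Jensen's inequality gives
\begin{equation}
\label{eq:bessel}
\EE[f(A)^2]\ge\sum_\alpha t_\alpha\underline m_\alpha^2,
\qquad
t_\alpha:=\EE\prod_{e\in\alpha}\theta_e(1-\theta_e).
\end{equation}
Our assumptions imply $p\le1/2$ and $D=o(k)$. With probability at least $(k/(2n))^{v(\alpha)+1}$, all other vertices of $S_\alpha$ occupy the $k$ positions following vertex $1$. In that case $\alpha\subseteq H$. Thus
\begin{equation}
\label{eq:variance}
t_\alpha\ge2^{-|\alpha|}\max\Bigl\{q^{|\alpha|},\ p^{|\alpha|}\Bigl(\frac k{2n}\Bigr)^{v(\alpha)+1}\Bigr\}.
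\end{equation}

\head{Step 2: The minima control the maxima}
Let $z,z'$ be two injections of $S_\alpha$, and let $Z$ be the union of their images. Choose a permutation $\psi$ of $\mathbb Z_n$ that satisfies $\psi z=z'$ and fixes every point outside $Z$. If $\sigma$ is uniform among the extensions of $z$, then $\psi\sigma$ is uniform among the extensions of $z'$. Taylor's formula gives
\[
m_\alpha(z')-m_\alpha(z)
=\sum_{\gamma\supsetneq\alpha}
\EE\Bigl[\partial_\gamma f(\theta(\sigma))\prod_{e\in\gamma\setminus\alpha}\bigl(\theta_e(\psi\sigma)-\theta_e(\sigma)\bigr)\Bigm|\sigma|_{S_\alpha}=z\Bigr].
\]
The product depends only on $\sigma|_{S_\gamma}$ and has modulus at most $p^{|\gamma|-|\alpha|}$.

An edge changes status only if one endpoint is placed in $Z$ and the other is placed within distance $k$ of $Z$. There are at most $(4D+4)(2k+1)\le24Dk$ positions within that distance. Set $\xi:=48Dk/n$. Revealing the positions of $S_\gamma\setminus S_\alpha$ one at a time shows that the product is nonzero with probability at most $\xi^{v(\gamma)-v(\alpha)}$. Conditioning on $\sigma|_{S_\gamma}$ now gives
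\[
\overline m_\alpha\le\underline m_\alpha+\sum_{\gamma\supsetneq\alpha}p^{|\gamma|-|\alpha|}\xi^{v(\gamma)-v(\alpha)}\overline m_\gamma.
\]
Iterate this inequality, starting from $\varnothing$. There are at most $|\alpha|^{|\alpha|}\le D^{|\alpha|}$ strictly increasing chains from $\varnothing$ to $\alpha$. Hence $\overline m_\varnothing\le\sum_\alpha(Dp)^{|\alpha|}\xi^{v(\alpha)}\underline m_\alpha$. By~\eqref{eq:bessel} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:sum}
\overline m_\varnothing^2\le\EE[f(A)^2]\,\Sigma,
\qquad
\Sigma:=\sum_{|\alpha|\le D}\frac{(Dp)^{2|\alpha|}\xi^{2v(\alpha)}}{t_\alpha}.
\end{equation}

\head{Step 3: Summation}
The empty set contributes $1$ to $\Sigma$. For $1\le s\le D$ and $0\le v\le2s$, at most $n^v(2D+2)^{2s}$ sets have $|\alpha|=s$ and $v(\alpha)=v$. By~\eqref{eq:variance}, their total contribution is at most
\begin{equation}
\label{eq:min}
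(CD^8)^s\min\Bigl\{\frac{(k^vp^s)^2}{n^vq^s},\ \frac nk\,k^vp^s\Bigr\}
\end{equation}
for an absolute constant $C$.

Put $x:=\log k/\log n$, $y:=(1-\delta)x$, and $h:=v-(1-y)s$. Since $p\le k^{y-1}$ and $q\ge n^{x-1}$,
\[
k^vp^s\le k^h,\qquad n^vq^s\ge n^hk^{\delta s}.
\]
If $h\le-\delta xs/2$, the second entry of the minimum is at most $(n/k)e^{-\delta\Lambda s/2}$. Otherwise, since $k^2\le n$, the first entry is at most
\[
(k^2/n)^hk^{-\delta s}\le n^{\delta xs/2}k^{-\delta s}=k^{-\delta s/2}\le e^{-\delta\Lambda s/2}.
\]
There are at most $3^s$ values of $v$, and $D^8\le e^{\delta\Lambda/4}$. Summing~\eqref{eq:min} yields
\[
\Sigma\le1+\frac nk\sum_{s\ge1}\bigl(3Ce^{-\delta\Lambda/4}\bigr)^s=o(n/k).
\]

\head{Conclusion}
We have $\EE[H_{12}]=\EE[H_{12}^2]=\Delta/(n-1)$. Thus~\eqref{eq:correlation} and~\eqref{eq:sum} give
\[
\EE[f(A)H_{12}]^2\le o(1)\,\EE[f(A)^2]\,\EE[H_{12}^2].
\]
Expanding $\EE[(f(A)-H_{12})^2]$ and minimizing over the value of $\EE[f(A)^2]$ proves the theorem.
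\end{proof}

\end{document}
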